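# Replaying the Seed: Dimension-Free Human Feedback for Zeroth-Order Safe RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order reinforcement learning from human feedback (RLHF) only needs to run a policy, but its known guarantees require a number of human queries polynomial in the number $d$ of parameters. Chen et al. (2026) run two nearby policies on a shared random seed and obtain safe exploration with $\widetilde O(\varepsilon^{-8}+d^5\varepsilon^{-7})$ queries. We determine how much human feedback a shared seed can save. If each seed may be run $k$ times, the minimax number of queries for an $\varepsilon$-accurate policy gradient is $\Theta(d^2\varepsilon^{-4})$ for $k=1$, and
$$\Theta\Big(\varepsilon^{-2}\big(1+\min\{d,\varepsilon^{-2}\}/k\big)\Big)\qquad\text{for every }k\ge2.$$
A single reuse of the seed therefore removes the dimension, and further reuse recovers the $\varepsilon^{-2}$ rate of likelihood-based estimators. The upper bound rests on an exact policy gradient identity in which equality tests between outputs replace the score function. As an application, we give a black-box algorithm that executes only feasible policies and finds an $\varepsilon$-KKT point with $\widetilde O(\varepsilon^{-4})$ human queries. Under gradient dominance it finds a near-optimal policy with $\widetilde O(\varepsilon^{-3})$ queries. Neither bound depends on $d$, even logarithmically.

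## 1 Introduction

Reward-model-free RLHF improves a policy by perturbing its parameters and asking people which output they prefer (Zhang and Ying, 2024; Liu et al., 2026). It treats the policy as a program to be run. It thus remains applicable when likelihoods are hidden or uninformative, as with greedy decoding. The price has been a human workload that grows with the number of parameters.

Chen et al. (2026) extend this approach to safe exploration, in which every executed policy must meet the harmlessness constraints. One of their ingredients is a seeded sampler: the two trajectories of a comparison share their randomness, so they rarely differ. Even so, each gradient estimate of their method, ZO-LBPG, uses $\widetilde O(d^5\varepsilon^{-5})$ human queries. Their language-model experiment trains eight parameters.

**How much human feedback can a shared seed save?** In classical derivative-free optimization, shared randomness reduces variance but leaves a factor $d$ in the number of evaluations (Duchi et al., 2015). That theory charges for the value of every run. In RLHF, running a policy and rating its output are separate operations, and a machine can check whether two outputs are equal. We show that these checks carry all the directional information that is needed.

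There are two obstacles. First, for a fixed seed the output is piecewise constant in the parameter, on cells of arbitrary shape. There is no derivative to compute and no scale at which the cell boundaries must be flat. Second, a learner can screen any number of seeds and rate only the most informative ones. A lower bound must therefore control rare transcripts as well as typical ones.

Our results use a stability constant $\Lambda$ of the sampler and a smoothness constant $M$ of the value. Both are independent of $d$ under the assumptions of Chen et al. (2026).

- **A policy gradient identity without likelihoods.** Replays of one seed define a vector $Z$ such that $\mathbb E[R(\tau)Z]$ is exactly the gradient of the Gaussian-smoothed value, for every return $R$ and every sampler (Theorem 4.1). Unrated pairs also yield a substitute for the Fisher matrix (Theorem 4.2).
- **The minimax value of seed reuse.** Theorem 5.1 gives the following numbers of human queries per gradient, tight up to constants.

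| Runs per seed | Human queries |
|---|---|
| $k=1$ | $d^2M^2/\varepsilon^4$ |
| $k=2$ | $\min\{d\Lambda^2/\varepsilon^2,\ \Lambda^4/\varepsilon^4\}$ |
| any $k\ge2$ | $(1+\min\{d,\Lambda^2/\varepsilon^2\}/k)\,\Lambda^2/\varepsilon^2$ |

- **Safe exploration with dimension-free feedback.** In the setting of Chen et al. (2026), our Seed-Replay Policy Gradient method (SR-PG) reduces the human queries from $\widetilde O(\varepsilon^{-8}+d^5\varepsilon^{-7})$ to $\widetilde O(\varepsilon^{-3})$. It also reduces the trajectories from $\widetilde O(\varepsilon^{-6}+d^3\varepsilon^{-5})$ to $\widetilde O(d\varepsilon^{-4})$.

## 2 Black-Box Safe RLHF

**Problem.** A policy with parameter $\theta\in\mathbb R^d$ generates trajectories of length $H$ over a finite action set $\mathcal A$. A trajectory has a latent helpfulness return $R_0$ and harmlessness returns $R_1,\dots,R_m$, all rescaled to $[0,1]$. Let $V_i(\theta)$ be the expected value of $R_i$. Given thresholds $b_i\in(0,1)$, the problem is
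$$\max_\theta V_0(\theta)\quad\text{subject to}\quad \bar V_i(\theta):=V_i(\theta)-b_i\ge0,\quad i\in[m].$$

**Human feedback.** A query returns one bit, independently of other answers given the trajectories. A pairwise query on channel $i$ has mean $\sigma(R_i(\tau)-R_i(\tau'))$. An absolute query on channel $i\ge1$ has mean $\sigma(R_i(\tau)-b_i)$. The link $\sigma$ may depend on the channel and the query type.

**Assumption 2.1 (Links).** Each link is known and strictly increasing on $[-1,1]$. Its inverse is twice continuously differentiable on $\sigma([-1,1])$, with first and second derivatives bounded by $L$ and $L_2$.

This is the assumption of Chen et al. (2026). Our $O(\cdot)$ notation hides a factor $1+L^2+L_2^2$.

**Sampler.** A *rollout* evaluates a measurable map $\tau(\theta,\omega)$, where $\omega$ is a random seed. For each seed, $\tau(\cdot,\omega)$ takes finitely many values, one per action sequence at most. The learner may draw fresh seeds and rerun stored ones at other parameters. It cannot inspect or edit a seed, and it has no access to probabilities or derivatives. It has *reuse $k$* if it runs each seed at most $k$ times.

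For a subspace $E$, let $\Pi_E$ be the orthogonal projection and $d_E$ the dimension.

**Assumption 2.2 (Stable sampler).** There are $\Lambda,\eta_0>0$ such that, for every $\theta$, every subspace $E$, every $\eta\le\eta_0$, and $v\sim\mathcal N(0,\Pi_E)$ independent of $\omega$,
$$\mathbb P\big(\tau(\theta+\eta v,\omega)\ne\tau(\theta,\omega)\big)\le\Lambda\eta.$$

Post-processing the output preserves this assumption. It holds in the following two cases.

**Lemma 2.1 (Standard samplers).**

(i) Suppose that actions are drawn by inverse-CDF sampling, with $\|\nabla\log\pi_\theta\|\le M_g$ and $\|\nabla^2\log\pi_\theta\|\le M_h$, as in Chen et al. (2026). Then one can take $\Lambda=2H|\mathcal A|M_g$ and $\eta_0=2M_g/(d(M_g^2+M_h))$.

(ii) Suppose that $a_h$ maximizes logits $z_\theta(s_h,\cdot)$ whose differences have gradient norm at most $B$ and Hessian norm at most $B'$. Suppose also that, for all $\theta,h,a$ and $t>0$,
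$$\mathbb P\big(a\ne a_h,\ z_\theta(s_h,a_h)-z_\theta(s_h,a)\le t\big)\le\rho t.$$
Then one can take $\Lambda=3H|\mathcal A|\rho B$ and $\eta_0=B/(B'd)$.

**Assumption 2.3 (Smooth values).** Each $V_i$ is $L_V$-Lipschitz and has an $M$-Lipschitz gradient.

**Safe exploration.** Following Chen et al. (2026), an algorithm explores safely if every parameter at which it performs a rollout is feasible. This includes rollouts that nobody rates. It is a requirement on the executed policies, rather than on individual outputs.

## 3 Algorithm Development

Each iteration estimates the margins and gradients at the current $\theta$ to an accuracy $\xi$, and then takes a short feasible step. All averages below are median-of-means averages (Appendix C.2).

### 3.1 Estimation from replays and human feedback

**Reading a return.** The following application of the randomized multilevel estimator of Blanchet and Glynn (2015) removes the bias of link inversion.

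**Lemma 3.1 (Read-out).** Under Assumption 2.1, a return difference $R_i(\tau)-R_i(\tau')$ or $R_i(\tau)-b_i$ has an unbiased estimate with second moment $O(1)$ that uses fewer than three queries in expectation.

**Phase 1 (Margins).** Run $\theta$ on fresh seeds and average read-outs of $R_i(\tau)-b_i$. Call the result $\hat\alpha_i$.

**Phase 2 (Directions).** This phase uses no human feedback. Given scales $\mu,\eta$, a subspace $E$, one seed $\omega$, and independent $v_0,v_1,\ldots\sim\mathcal N(0,\Pi_E)$, write
$$\tau_j=\tau(\theta+\mu v_0+\eta v_j,\omega),\quad j\ge1. \tag{1}$$
Using pairs (1) with $E=\mathbb R^d$, estimate
$$\Gamma=-\frac{18\Lambda}{\eta}\,\mathbb E\big[\mathbf 1\{\tau_1\ne\tau_2\}\,v_1v_2^\top\big]. \tag{2}$$
Then reset $E$ to the span of the top $\min\{d,\lceil1152\Lambda^2/\xi^2\rceil\}$ eigenvectors of the symmetrized estimate. If $k\ge d+2$, skip this phase, keep $E=\mathbb R^d$, and set $k=d+2$.

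**Phase 3 (Gradients).** Let $k\ge3$. For each fresh seed, generate $\tau_1,\tau_2$ by (1), and stop using the seed if they agree. Otherwise generate $\tau_3,\dots,\tau_k$. Set $y_j=1$ if $\tau_j=\tau_1$ and $y_j=-1$ if not. The *replay score* is
$$Z=\mathbf 1\{\tau_1\ne\tau_2\}\;\frac1{k-2}\sum_{j=3}^k y_j\Big(\frac{3v_j}{\eta}-\frac{v_0}{\mu}\Big). \tag{3}$$
Multiply $Z$ by a read-out of $R_i(\tau_1)-R_i(\tau_{\rm ref})$, where $\tau_{\rm ref}$ is one independent rollout at $\theta$. Average over all seeds to obtain $\hat h_i$. Seeds with $\tau_1=\tau_2$ contribute zero and need no query.

The first term in (3) points toward the parameters that reproduce $\tau_1$. The second corrects exactly for having discarded the seeds whose first two outputs agree. The evaluator only has to say how good $\tau_1$ is.

For $k=2$, draw $v\sim\mathcal N(0,\Pi_E)$. Multiply $v/\eta$ by a read-out of the return difference between $\tau(\theta+\eta v,\omega)$ and $\tau(\theta,\omega)$. Identical pairs again contribute zero.

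### 3.2 Feasible updates

We use a feasible-direction step in the tradition of Topkis and Veinott (1967):
$$w\in\arg\max\big\{\langle\hat h_0,w\rangle:\ \|w\|\le1,\ \ \hat\alpha_i+\langle\hat h_i,w\rangle\ge4\xi\ \text{ for all }i\in[m]\big\}. \tag{4}$$
No margin appears in a denominator, so margins and gradients need the same accuracy.

**Algorithm 1 (SR-PG).** The inputs are $\theta^{(0)},k,\varepsilon,\xi,T$ and a step size $\psi$. For $t=0,\dots,T-1$:

1. Run Phases 1–3 at $\theta^{(t)}$.
2. Solve (4). If it is infeasible, or if $\langle\hat h_0,w\rangle\le\varepsilon/2$, return $\theta^{(t)}$.
3. Set $\theta^{(t+1)}=\theta^{(t)}+\psi w$.

If the loop ends, return $\theta^{(T)}$.

## 4 Theoretical Guarantees

The estimation results need only Assumptions 2.1–2.3. The conditions in Section 4.1 are used for Algorithm 1. Proofs are in the appendices.

### 4.1 Assumptions

**Assumption 4.1 (Constraint qualification).** For some $\zeta\in(0,1]$, every margin at $\theta^{(0)}$ is at least $\zeta$. Moreover, each strictly feasible $\theta$ admits $\|\bar w\|\le1$ with $\bar V_i(\theta)+\langle\nabla V_i(\theta),\bar w\rangle\ge\zeta$ for all $i\in[m]$.

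For strictly feasible $\theta$, define the KKT residual
$$\mathcal G(\theta)=\min_{\lambda\ge0}\Big\{\Big\|\nabla V_0(\theta)+\sum_{i=1}^m\lambda_i\nabla V_i(\theta)\Big\|+\sum_{i=1}^m\lambda_i\bar V_i(\theta)\Big\}.$$
An $\varepsilon$-KKT point is a strictly feasible point with $\mathcal G\le\varepsilon$. Let $V^*$ be the optimal constrained value.

**Assumption 4.2 (Gradient dominance; optional).** There are $D\ge1$ and $\beta\ge0$ with $V^*-V_0(\theta)\le D\mathcal G(\theta)+\beta$ at every strictly feasible $\theta$.

Both conditions follow from those of Chen et al. (2026), as Appendix E explains. We impose dominance only on the feasible set. Imposing its usual sufficient conditions on all of $\mathbb R^d$ places every policy within the approximation floor (*Beyond Uniform Fisher Non-Degeneracy*, 2026).

### 4.2 Estimation guarantees

Let $\bar\mu=\sqrt{\mu^2+\eta^2}$. For a bounded measurable return $R$ with value $V$, put
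$$G_E=\bar\mu^{-1}\,\mathbb E[V(\theta+\bar\mu v)v],\qquad v\sim\mathcal N(0,\Pi_E).$$
This is the gradient along $E$ of the Gaussian-smoothed value, the quantity targeted by evolution strategies. If $V$ is $M$-smooth, Gaussian integration by parts gives
$$\|G_E-\Pi_E\nabla V(\theta)\|\le M\bar\mu\sqrt{d_E}. \tag{5}$$

**Theorem 4.1 (Policy gradient from equality tests).** For every sampler, every bounded measurable $R$, and all $k\ge3$ and $\mu,\eta>0$,
$$\mathbb E[R(\tau_1)Z]=G_E.$$
In particular, $\mathbb EZ=0$. If Assumption 2.2 holds, $\eta\le\eta_0$ and $\mu\ge\eta\sqrt{d_E}$, then
$$\mathbb P(\tau_1\ne\tau_2)\le2\Lambda\eta,\qquad \mathbb E\|Z\|^2\le\frac{40\Lambda}{\eta}\Big(1+\frac{d_E}{k-2}\Big).$$

The human cost is governed by the product of the last two bounds, in which $\eta$ cancels. Shrinking the perturbations, whether for accuracy or for safety, costs only rollouts.

**Theorem 4.2 (A Fisher matrix from pairs).** Under Assumption 2.2, with $E=\mathbb R^d$ and $\eta\le\eta_0$, the matrix $\Gamma$ in (2) is positive semidefinite and $\operatorname{tr}\Gamma\le36\Lambda^2$. For every return with values in $[0,1]$ and every unit vector $u$,
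$$|\langle G_{\mathbb R^d},u\rangle|\le\sqrt{u^\top\Gamma u}+2\Lambda\eta/\mu.$$

Thus the gradients of all possible returns lie near one low-dimensional subspace, which can be found before any human is consulted. Define
$$d_\xi=\min\{d,\Lambda^2/\xi^2\}.$$

**Theorem 4.3 (Gradient accuracy).** Let Assumptions 2.1–2.3 hold. Fix $k\ge2$, $\xi\le\Lambda$, $\delta\in(0,1/2)$, a radius $\varrho>0$ and a channel $i$. Phases 2 and 3 can be tuned to run only parameters within $\varrho$ of $\theta$ and to satisfy $\|\hat h_i-\nabla V_i(\theta)\|\le\xi$ with probability at least $1-\delta$. The expected number of human queries is
$$O\Big(\Big(1+\frac{d_\xi}{k}\Big)\frac{\Lambda^2}{\xi^2}\log\frac1\delta\Big).$$
The number of rollouts is polynomial in $d,\Lambda,M,1/\xi,1/\varrho,1/\eta_0$ and $\log(1/\delta)$. For $k\ge d+2$, its expectation is
$$\widetilde O\Big(\frac{\Lambda^2}{\xi^2}\Big(d+\frac1{\Lambda\bar\eta}\Big)\Big),\qquad \bar\eta=\min\Big\{\eta_0,\frac{\xi}{Md},\frac\varrho d\Big\}.$$

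### 4.3 Safe exploration

For the rest of Section 4, enlarge the constants so that $\Lambda,M,L_V\ge1$. Given $\varepsilon\le1$ and $\delta_0\in(0,1)$, set
$$\xi=\frac{\varepsilon\zeta}{48L_V},\qquad\psi=\frac\xi M,\qquad\varrho=\frac{\xi}{2L_V},\qquad\delta=\frac{\delta_0}{(2m+1)T}. \tag{6}$$

**Theorem 4.4 (Safe exploration).** Under Assumptions 2.1–2.3 and 4.1, with probability at least $1-\delta_0$, all margins are at least $\xi$ at every iterate and at least $\xi/2$ at every executed parameter.

### 4.4 Convergence and sample complexity

**Theorem 4.5 (Convergence).** The following hold on the same event.

(i) If $T=\lfloor4/(\psi\varepsilon)\rfloor+1$, the output is an $\varepsilon$-KKT point.

(ii) If Assumption 4.2 holds and $T=\lceil(4D/\psi)\log(e/\varepsilon)\rceil$, the output satisfies $V^*-V_0(\theta_{\rm out})\le D\varepsilon+\beta$.

**Corollary 4.1 (Sample complexity).** For $m\ge1$, SR-PG uses
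$$O\Big(mT\Big(1+\frac{d_\xi}{k}\Big)\frac{\Lambda^2}{\xi^2}\log\frac{3mT}{\delta_0}\Big)$$
human queries in expectation. Treating $m,\Lambda,M,L_V,\zeta,D$ as constants, and taking $1/\eta_0=O(d)$, this gives the following bounds.

| | $\varepsilon$-KKT point | Gap $\beta+O(\varepsilon)$ |
|---|---|---|
| Human queries, $k=2$ | $\widetilde O(\varepsilon^{-6})$ | $\widetilde O(\varepsilon^{-5})$ |
| Human queries, $k=d+2$ | $\widetilde O(\varepsilon^{-4})$ | $\widetilde O(\varepsilon^{-3})$ |
| Rollouts, $k=d+2$ | $\widetilde O(d\varepsilon^{-5})$ | $\widetilde O(d\varepsilon^{-4})$ |

## 5 The Limits of Seed Reuse

Consider learners with reuse $k$ that estimate $\nabla V_0(0)$ within $\varepsilon$, with probability at least $2/3$, on every instance with constants $\Lambda,\eta_0,M$. A learner may be fully adaptive. It may use any finite rollout budget $N$ that does not depend on the instance. Let $Q_k(\varepsilon)$ be the infimum, over such learners, of the worst-case expected number of human queries.

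**Theorem 5.1 (Minimax feedback complexity).** There is an absolute constant $c>0$ such that, if $\varepsilon\le c\min\{\Lambda,M/\Lambda\}$ and $\eta_0\le\Lambda/(Md)$, then
$$Q_1(\varepsilon)=\Theta\Big(\frac{d^2M^2}{\varepsilon^4}\Big),\qquad Q_k(\varepsilon)=\Theta\Big(\Big(1+\frac{d_\varepsilon}{k}\Big)\frac{\Lambda^2}{\varepsilon^2}\Big)\quad(k\ge2).$$
The lower bounds hold even if each query reveals the exact returns of its trajectories. For every $k$, the rollout budget must also satisfy $N=\Omega(d_\varepsilon\Lambda^2/\varepsilon^2)$.

The hard instances have one step, two actions and $100N^2$ prompts. Escaping the bounds therefore takes a number of rollouts exponential in the prompt length.

The separation also applies to algorithms that never form a gradient estimate.

**Corollary 5.1 (Optimization).** Let $m=1$ and $\eta_0=1/d$, let $\Lambda,M,L_V,\zeta$ be suitable absolute constants, and let $\varepsilon$ be small enough. Finding an $\varepsilon$-KKT point with probability $2/3$, safely or not, requires $\Omega(d^2\varepsilon^{-4})$ human queries if $k=1$. For $k\ge2$ it requires $\Omega((1+\min\{d,\varepsilon^{-2}\}/k)\varepsilon^{-2})$ queries.

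## 6 Conclusion

A stable seeded sampler moves the cost of dimension from evaluators to unrated rollouts. Without seed reuse this is impossible, and Theorem 5.1 gives the cost of a gradient at every level of reuse.

The optimization bounds in Corollaries 4.1 and 5.1 still differ by the iteration count, and we do not claim that SR-PG is optimal in $\varepsilon$. Our results assume known links and have not been tested empirically.

# Appendices

## A Related Work

**Zeroth-order RLHF.** The guarantees of Zhang and Ying (2024, 2025) and Chen et al. (2026) depend polynomially on $d$. We take the feedback model, the shared seed and the safety requirement from Chen et al. Likelihood-ratio methods (Williams, 1992; Cesani et al., 2026) avoid explicit dimension dependence, but need derivatives of the policy's log-probabilities.

**Common random numbers.** Seed reuse is classical in simulation and policy search (Glasserman and Yao, 1992; Ng and Jordan, 2000). Duchi et al. (2015) obtain a variance factor $1+d/k$ from $k$ evaluations of one sample function. They observe all $k$ values, whereas our replays are unrated. Coupling and the reuse of ratings on matching outputs have been studied for model evaluation by Corvelo Benz et al. (2025) and Zhang et al. (2026).

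**Directions from discrete outputs.** Perturbation analysis differentiates expectations through switching boundaries using knowledge of the simulator (Gong and Ho, 1987). Averaging perturbations against discrete outputs appears in decision-based attacks (Chen et al., 2020) and perturbed optimizers (Berthet et al., 2020). The first term of (3) uses that idea. Our contribution is the exact identity for arbitrary partitions with a rarely nonzero score. Gradient outer products underlie active subspaces (Constantine et al., 2014) and tests of low-dimensionality under a surface-area bound (De et al., 2019). Theorem 4.2 obtains such a matrix for all returns at once, without evaluating any.

**Safe optimization.** Usmanova et al. (2024) and Ni and Kamgarpour (2025) use log barriers. Our update is a classical feasible-direction step, related to the shifted linearizations of Fatkhullin et al. (2025).

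**Lower bounds.** Quadratic dimension dependence for noisy value queries goes back to Shamir (2013). We use Assouad's method and a Fisher-trace bound in the spirit of Barnes et al. (2020). The masking and cone arguments in Appendix F handle the free rollouts.

## B Standard Samplers (Proof of Lemma 2.1)

In both cases, the two trajectories share their states until their actions first differ. We take a union bound along the unperturbed trajectory, which is independent of $v$.

(i) Inverse-CDF samples from $p$ and $p'$ differ only if the common uniform lies between two corresponding cumulative sums. This has probability at most $|\mathcal A|\|p-p'\|_1$. At any state, $\sum_a\|\nabla\pi_\theta(a)\|\le M_g$ and $\sum_a\|\nabla^2\pi_\theta(a)\|\le M_g^2+M_h$. Taylor's formula gives
$$\mathbb E\|\pi_{\theta+\eta v}-\pi_\theta\|_1\le M_g\eta+\tfrac12(M_g^2+M_h)d\eta^2\le2M_g\eta.$$
Summing over the $H$ steps proves (i).

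(ii) Let $\gamma$ be the logit gap of a competing action. The competitor can win only if
$$\gamma\le\eta|\langle\nabla\gamma,v\rangle|+B'\eta^2\|v\|^2/2.$$
Then $\gamma$ is at most twice one of the two terms. Given the seed, the first term is stochastically dominated by $\eta B|\mathcal N(0,1)|$. The probability is therefore at most $\rho(2B\eta+B'd\eta^2)\le3\rho B\eta$. Sum over steps and competitors. ∎

## C Estimation Guarantees

### C.1 Proof of Lemma 3.1

Extend $\sigma^{-1}$ to $[0,1]$ by its endpoint tangents, as in Chen et al. (2026). The extension $F$ is $L$-Lipschitz and has an $L_2$-Lipschitz derivative.

Let $\Delta_0$ be $F$ applied to one answer, so that $|\Delta_0|\le1+L$. For $j\ge1$, take $2^j$ answers, let $p',p''$ be the means of the two halves, and set
$$\Delta_j=F\big((p'+p'')/2\big)-\big(F(p')+F(p'')\big)/2.$$
Then $|\Delta_j|\le L_2(p'-p'')^2/8$, and hence $\mathbb E\Delta_j^2\le CL_2^24^{-j}$ for an absolute constant $C$. The series $\sum_j\mathbb E\Delta_j$ telescopes to the return difference.

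Draw $J\ge0$ with probabilities $\pi_j\propto2^{-3j/2}$ and output $\Delta_J/\pi_J$. This is unbiased. Its second moment is $\sum_j\mathbb E\Delta_j^2/\pi_j=O(1)$, and its expected cost is $\sum_j2^j\pi_j<3$. ∎

### C.2 Averaging

We use the following standard fact (Hsu and Sabato, 2016). In any Euclidean space, $O((1+s^2/t^2)\log(1/\delta))$ independent copies of a vector with second moment at most $s^2$ estimate its mean within $t$, with probability at least $1-\delta$. The estimator forms $O(\log(1/\delta))$ batch means and returns the one with the smallest median distance to the others.

### C.3 Proof of Theorem 4.1

*Step 1 (cell probabilities).* Fix a seed $\omega$ and put $z=\theta+\mu v_0$. For each of its finitely many outputs $x$, define
$$f_x(z)=\mathbb P_v\big(\tau(z+\eta v,\omega)=x\big),\qquad c_x(z)=\mathbb E_v\big[v\,\mathbf 1\{\tau(z+\eta v,\omega)=x\}\big].$$
The function $f_x$ is a Gaussian convolution along $E$. It is therefore smooth along $E$, with $\nabla_Ef_x=c_x/\eta$. The coordinates of $v$ in $E$ are centered and orthonormal in $L^2$, so Bessel's inequality gives
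$$\|c_x\|^2\le f_x(1-f_x)\le1/4. \tag{7}$$

*Step 2 (the identity).* Given $(v_0,\omega)$, the $\tau_j$ are independent with law $(f_x)$. If also $\tau_1=x$, then for $j\ge3$ the means of $y_j$ and $y_jv_j$ are $2f_x-1$ and $2c_x$. With $\phi(t)=t(1-t)(2t-1)$, it follows that
$$\mathbb E[R(\tau_1)Z\mid v_0,\omega]=\sum_xR(x)\Big(6f_x(1-f_x)\frac{c_x}{\eta}-\phi(f_x)\frac{v_0}{\mu}\Big). \tag{8}$$
Gaussian integration by parts in $v_0$ yields
$$\mathbb E_{v_0}[\phi(f_x)v_0/\mu]=\mathbb E_{v_0}[\phi'(f_x)c_x/\eta].$$
Since $\phi'(t)=6t(1-t)-1$, the nonlinear terms in (8) cancel in expectation. Hence
$$\mathbb E[R(\tau_1)Z]=\frac1\eta\,\mathbb E\sum_xR(x)c_x=\frac1\eta\,\mathbb E[V(\theta+\mu v_0+\eta v_1)v_1].$$
Given $\mu v_0+\eta v_1=\bar\mu v$, the mean of $v_1$ is $\eta v/\bar\mu$. So the last expression is $G_E$. Taking $R\equiv1$ gives $\mathbb EZ=0$.

*Step 3 (moments).* Compare each of $\tau_1,\tau_2$ with $\tau(z,\omega)$. For every $v_0$, Assumption 2.2 gives
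$$\mathbb E_\omega\sum_xf_x(1-f_x)=\mathbb P(\tau_1\ne\tau_2\mid v_0)\le2\Lambda\eta. \tag{9}$$
Let $W=(k-2)^{-1}\sum_{j\ge3}y_jv_j$. Given $(v_0,\omega,\tau_1,\tau_2)$, its summands are independent. Each has second moment $d_E$, and their common mean has norm at most $1$ by (7). Thus $W$ has conditional second moment at most $1+d_E/(k-2)$. Finally,
$$\|Z\|^2\le\mathbf 1\{\tau_1\ne\tau_2\}\big(18\|W\|^2/\eta^2+2\|v_0\|^2/\mu^2\big).$$
Take expectations, using (9) and $d_E/\mu^2\le1/\eta^2$. ∎

### C.4 Proof of Theorem 4.2

Since $\mathbb E[v_1v_2^\top]=0$, conditional independence gives
$$\Gamma=\frac{18\Lambda}\eta\,\mathbb E\big[\mathbf 1\{\tau_1=\tau_2\}v_1v_2^\top\big]=\frac{18\Lambda}\eta\,\mathbb E\sum_xc_xc_x^\top\succeq0.$$
The trace bound follows from (7) and (9).

Now take the inner product of (8) with $u$ and average. By Cauchy–Schwarz and (9), the first term contributes at most
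$$\frac6\eta\Big(\mathbb E\sum_xf_x^2(1-f_x)^2\Big)^{1/2}\Big(\mathbb E\sum_x\langle c_x,u\rangle^2\Big)^{1/2}\le\frac6\eta\sqrt{\frac{\Lambda\eta}2}\sqrt{\frac{\eta\,u^\top\Gamma u}{18\Lambda}}=\sqrt{u^\top\Gamma u}.$$
Because $|\phi(t)|\le t(1-t)$ and (9) holds for every $v_0$, the second contributes at most $2\Lambda\eta\,\mathbb E|\langle v_0,u\rangle|/\mu\le2\Lambda\eta/\mu$. ∎

### C.5 Proof of Theorem 4.3

*Step 1 (the subspace).* In Phase 2, choose
$$\mu\le\frac{\xi}{16M\sqrt d},\qquad\eta\le\min\Big\{\eta_0,\frac{\xi\mu}{16\Lambda}\Big\}.$$
A single-pair estimate of (2) has Frobenius second moment at most $(18\Lambda d/\eta)^2$. By C.2, polynomially many pairs give error at most $\xi^2/64$ with probability $1-\delta/3$.

If $E\ne\mathbb R^d$, Weyl's inequality and the trace bound then give, for every unit $u\perp E$,
$$u^\top\Gamma u\le36\Lambda^2/d_E+2\xi^2/64\le\xi^2/16.$$
Theorem 4.2 and (5) imply
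$$\|\nabla V_i(\theta)-\Pi_E\nabla V_i(\theta)\|\le\xi/4+\xi/8+\xi/8=\xi/2. \tag{10}$$
This is trivial if $E=\mathbb R^d$. In all cases, $1+d_E/k=O(1+d_\xi/k)$.

*Step 2 (one gradient sample).* Condition on $E$ and $\tau_{\rm ref}$. In Phase 3, choose
$$\eta\le\min\Big\{\frac{\eta_0}2,\frac\xi{4M(d_E+1)}\Big\},\qquad\mu=\eta\sqrt{d_E}.$$
For $k\ge3$, Lemma 3.1 and Theorem 4.1 show that a sample has mean $G_E$. The reference return cancels because $\mathbb EZ=0$. By (5), this mean is within $\xi/4$ of $\Pi_E\nabla V_i(\theta)$. The second moment is $O(\Lambda(1+d_E/k)/\eta)$, and a read-out is needed with probability at most $2\Lambda\eta$.

The same three bounds hold for $k=2$. The bias follows from (5) with $\eta$ in place of $\bar\mu$, and the read-out probability from Assumption 2.2. For the second moment, let $\varphi_s$ be the density of $\mathcal N(0,s^2\Pi_E)$ on $E$, with $s^2=1+1/d_E$. Then
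$$\|v\|^2\frac{\varphi_1(v)}{\varphi_s(v)}\le\sqrt e\,\|v\|^2e^{-\|v\|^2/(2d_E+2)}\le3d_E.$$
Assumption 2.2 at scale $s\eta$ now gives
$$\mathbb E\big[\|v\|^2\mathbf 1\{\tau(\theta+\eta v,\omega)\ne\tau(\theta,\omega)\}\big]\le5d_E\Lambda\eta,$$
as required.

*Step 3 (counting).* By C.2,
$$O\big((1+\Lambda(1+d_E/k)/(\eta\xi^2))\log(1/\delta)\big)$$
seeds give sampling error at most $\xi/4$ with probability $1-\delta/3$. Together with the bias and (10), the total error is at most $\xi$. Multiplying the number of seeds by $3\min\{1,2\Lambda\eta\}$ gives the query bound. Each seed uses at most $2+2\Lambda\eta k$ rollouts in expectation, which gives the rollout bound for $k=d+2$.

*Step 4 (the radius).* In each phase, draw all perturbations before running any. Abort if one has norm greater than $\varrho$. A perturbation exceeds $\bar\mu(\sqrt d+t)$ in norm with probability at most $e^{-t^2/2}$.

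Shrinking $\mu$ and $\eta$ by a common factor preserves all the requirements above and leaves the query bound unchanged. It increases the number of perturbations only polynomially. Hence taking $\bar\mu\sqrt d$ smaller than $\varrho$ by a logarithmic factor makes the total abort probability at most $\delta/3$. ∎

## D Safe Exploration (Proof of Theorem 4.4)

By Lemma 3.1 and C.2, each margin is estimated within $\xi$, with probability $1-\delta$, from $O(\xi^{-2}\log(1/\delta))$ read-outs. Every iteration uses fresh seeds. Theorem 4.3 and a union bound show that, with probability at least $1-\delta_0$, no phase aborts and all estimates are $\xi$-accurate. We work on this event.

The initial margins are at least $\zeta\ge\xi$. Suppose that the margins at an iterate $\theta$ are at least $\xi$. Any solution of (4) satisfies $\bar V_i(\theta)+\langle\nabla V_i(\theta),w\rangle\ge2\xi$. Since $\psi\le1$ and $M\psi=\xi$, smoothness gives
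$$\bar V_i(\theta+\psi w)\ge(1-\psi)\xi+2\psi\xi-M\psi^2/2\ge\xi.$$
This proves the claim for the iterates by induction. Every other executed parameter lies within $\varrho$ of an iterate, so its margins are at least $\xi-L_V\varrho=\xi/2$. ∎

## E Convergence and Sample Complexity

**Proof of Theorem 4.5.** Fix an iterate. Since $w=0$ is strictly feasible, convex duality gives
$$\mathcal G=\max\{\langle\nabla V_0,w\rangle:\ \|w\|\le1,\ \bar V_i+\langle\nabla V_i,w\rangle\ge0\text{ for all }i\}.$$
Let $w^*$ attain this maximum. Put $w'=(1-t)w^*+t\bar w$, where $t=6\xi/\zeta=\varepsilon/(8L_V)$.

The true linearized margins at $w'$ are at least $6\xi$, so $w'$ is feasible for (4). The optimal value $\hat G$ of (4) therefore satisfies
$$\hat G\ge\mathcal G-2tL_V-\xi\ge\mathcal G-\varepsilon/2.$$
If the algorithm stops, then $\mathcal G\le\varepsilon$. Otherwise $\hat G>\varepsilon/2$ and $\mathcal G\le2\hat G$, so
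$$V_0(\theta+\psi w)-V_0(\theta)\ge\psi(\hat G-3\xi/2)\ge\psi\hat G/2\ge\frac\psi4\max\{\varepsilon,\mathcal G\}.$$
As $V_0\in[0,1]$, there are at most $4/(\psi\varepsilon)$ updates. This proves (i).

For (ii), an early stop gives the bound directly from Assumption 4.2. Otherwise $e_t=V^*-\beta-V_0(\theta^{(t)})$ satisfies $e_{t+1}\le(1-\psi/(4D))e_t$, and so $e_T\le\varepsilon$. ∎

**Proof of Corollary 4.1.** Each iteration estimates $m+1$ gradients and $m$ margins, sharing rollouts across channels. Multiply the costs in Theorem 4.3 and Appendix D by $T$, and use $d_\xi\le\Lambda^2/\xi^2$. ∎

**The setting of Chen et al. (2026).** Rescale their returns by $1-\gamma$. Their value-regularity lemma supplies $L_V$ and $M$. It also makes the truncation errors at most $\xi/2$ for a horizon logarithmic in $1/\xi$ and independent of $d$. Estimating the truncated quantities within $\xi/2$ lets the preceding proofs apply to the infinite-horizon values. Lemma 2.1(i) supplies $\Lambda$ and $\eta_0$.

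Their extended MFCQ provides a unit vector with slope at least $\ell$ for all constraints whose margin is at most $\nu_{\rm emf}$. Scale it by $t=\min\{1,\nu_{\rm emf}/(2L_V)\}$. Together with their feasible initialization, this gives Assumption 4.1 with $\zeta=\min\{1,t\ell,\nu_{\rm emf}/2\}$.

The proof of their gradient dominance lemma uses only the nonnegativity of the barrier multipliers. For any $\lambda\ge0$ it thus gives
$$V^*-V_0\le\frac{M_g}{\mu_F}\Big\|\nabla V_0+\sum_i\lambda_i\nabla V_i\Big\|+\sum_i\lambda_i\bar V_i+\sqrt{\varepsilon_{\rm bias}}\,(1+\|\lambda\|_1),$$
where $\mu_F$ and $\varepsilon_{\rm bias}$ are their Fisher and transfer constants. The minimizer defining $\mathcal G$ satisfies $L_V\ge\mathcal G\ge\langle\nabla V_0,\bar w\rangle+\zeta\|\lambda\|_1$, so $\|\lambda\|_1\le2L_V/\zeta$. Hence Assumption 4.2 holds with
$$D=\max\{1,M_g/\mu_F\},\qquad\beta=\sqrt{\varepsilon_{\rm bias}}\,(1+2L_V/\zeta).$$

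## F Minimax Bounds (Proofs of Theorem 5.1 and Corollary 5.1)

### F.1 Upper bounds

For $k\ge2$, apply Theorem 4.3.

For $k=1$, let $u$ be uniform on the unit sphere and $t=\varepsilon/(2M)$. Multiply $du/t$ by a read-out of $R_0(\tau(tu,\omega))-R_0(\tau_{\rm ref})$. The mean is the average of $\nabla V_0$ over the ball of radius $t$ (Flaxman et al., 2005), so the bias is at most $\varepsilon/2$. The second moment is $O(d^2M^2/\varepsilon^2)$. Now apply C.2.

### F.2 An information bound

**Lemma F.1.** Let $a\in[-\alpha,\alpha]^r$. Suppose that an observation consists of internal randomness independent of $a$ and a finite transcript whose probabilities are smooth in $a$. Suppose that its Fisher matrix satisfies $\operatorname{tr}I(a)\le\mathcal I$ for all $a$. If, for every $a$, an estimator satisfies
$$\|\hat a-\kappa(a)a\|\le\alpha\sqrt r/100$$
with probability at least $2/3-0.01$, for some scalar $\kappa(a)\ge1$, then $\mathcal I>r/(100\alpha^2)$.

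*Proof.* Draw $a$ uniformly, and let $a^{(i)}$ be $a$ with coordinate $i$ negated. By Cauchy–Schwarz,
$$\mathrm{TV}(P_a,P_{a^{(i)}})\le\frac12\int_{-\alpha}^{\alpha}\sqrt{I_{ii}(a_{-i},u)}\,du.$$
The average over $a$ and $i$ is at most $\alpha\sqrt{\mathcal I/r}$. If $\mathcal I\le r/(100\alpha^2)$, the expected fraction of coordinates whose sign is estimated wrongly is therefore at least $(1-0.1)/2=0.45$.

On the other hand, an expected fraction $0.05$ of the coordinates have $|a_i|\le\alpha/20$. When the estimator is accurate, at most $0.04r$ other signs are wrong. The expected fraction of errors is thus at most $1/3+0.01+0.05+0.04<0.45$, a contradiction. ∎

### F.3 Masking

Fix a learner with rollout budget $N$ and expected query budget $Q$. An instance consists of a vector $a$ and a mask $\mathsf m:[100N^2]\to\{\pm1\}$. A seed consists of a uniform prompt $x$ and an independent random function $Y:\mathbb R^d\to\{\pm1\}$ whose law depends on $a$. Set
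$$\tau(\theta,\omega)=(x,\mathsf m(x)Y(\theta)),\qquad R_0(x,y)=(1+\mathsf m(x)y)/2.$$
Then $V_0(\theta)=(1+\mathbb EY(\theta))/2$, whatever the mask.

Draw the mask uniformly, and condition on the first $N$ seeds having distinct prompts. This event has probability at least $0.99$ and is independent of the mask and the functions $Y$. Call a seed *rated* if one of its outputs enters a human query. Under the conditioning:

- the learner succeeds with probability at least $2/3-0.01$;
- the expected number of rated seeds is at most $2Q/0.99\le3Q$;
- the mask values of the seeds are independent uniform signs.

### F.4 No reuse

Let $r=d$, $\alpha=100\varepsilon/\sqrt d$ and $t=300\varepsilon/M$. For $a\in[-\alpha,\alpha]^d$, put
$$V_a(\theta)=\tfrac12+\langle a,\theta\rangle e^{-\|\theta\|^2/(2t^2)}.$$
Let $Y(\theta)=1$ exactly when $U\le V_a(\theta)$, where $U$ is uniform on $[0,1]$.

Differentiation gives $\nabla V_a(0)=a$, $\|\nabla V_a\|\le\|a\|\le100\varepsilon$ and $\|\nabla^2V_a\|\le3\|a\|/t\le M$. Since $\varepsilon^2\le c^2M$, we have $V_a\in[1/4,3/4]$ for small $c$. The disagreement probability is
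$$\mathbb E|V_a(\theta+\eta v)-V_a(\theta)|\le100\varepsilon\eta+Md\eta^2/2\le\Lambda\eta\qquad(\eta\le\eta_0).$$
So the instance is admissible.

With one rollout per seed, each displayed action is a uniform sign independent of $U$ and of the past. It can be generated by the learner's internal randomness. Rating a seed run at $\theta$ reveals one Bernoulli variable with mean $V_a(\theta)$. Its Fisher trace is
$$\frac{\|\theta\|^2e^{-\|\theta\|^2/t^2}}{V_a(\theta)(1-V_a(\theta))}\le2t^2.$$
The chain rule gives $\operatorname{tr}I(a)\le6t^2Q$. Lemma F.1 with $\kappa=1$ yields $Q=\Omega(d^2M^2/\varepsilon^4)$.

### F.5 Reuse $k$

*Step 1 (the instance).* Let
$$\alpha=1000\varepsilon/\Lambda,\qquad r=\min\{d,\lfloor\alpha^{-2}\rfloor\},\qquad\lambda=\Lambda/\sqrt r.$$
For small $c$ we have $r\ge1$ and $r=\Theta(d_\varepsilon)$. Every $a\in[-\alpha,\alpha]^r$ has $\|a\|\le1$. Identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^d$.

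A seed contains a standard Gaussian vector $\bar n=(n_0,n)\in\mathbb R\times\mathbb R^r$ and a sign $s$ with $\mathbb E[s\mid\bar n]=\frac12\sin\langle a,n\rangle$. Put
$$Y(\theta)=s\operatorname{sign}(n_0+\lambda\langle n,\theta\rangle).$$
The density of $n_0$ is less than $1$, so the disagreement probability is at most $\lambda\eta\,\mathbb E|\langle n,v\rangle|\le\Lambda\eta$. With $\Phi$ the normal distribution function,
$$V_0(\theta)=\tfrac12+\tfrac14\,\mathbb E\big[\sin\langle a,n\rangle\,(2\Phi(\lambda\langle n,\theta\rangle)-1)\big].$$
We have $|\Phi''|\le1/4$ and $\mathbb E[|\langle a,n\rangle|\langle n,u\rangle^2]\le\sqrt3\|a\|$ for unit $u$. Therefore
$$\|\nabla^2V_0\|\le\lambda^2\|a\|/4\le250\Lambda\varepsilon\le M.$$
Gaussian integration by parts gives
$$\nabla V_0(0)=\frac{\lambda e^{-\|a\|^2/2}}{2\sqrt{2\pi}}\,a=\frac\lambda{10}\kappa(a)a,\qquad\kappa(a)\ge1.$$
An $\varepsilon$-accurate gradient estimate, multiplied by $10/\lambda$, thus has the accuracy required in Lemma F.1.

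*Step 2 (a simpler game).* For each seed, $\mathsf m(x)s$ is a uniform sign independent of $(\bar n,s)$. The learner can therefore be simulated in the following game. A rollout reveals the sign of a chosen linear form in $\bar n$, and rating a seed reveals $s$.

Fix the internal randomness. A transcript confines the vector $\bar n_j$ of seed $j$ to a cone $C_j$. This cone is cut out by $k_j\le k$ halfspaces through the origin, where $k_j$ is the number of rollouts of that seed. Each question is determined by the earlier answers, and the seeds are independent. Hence the transcript has probability
$$\prod_j\mathbb P(\bar n\in C_j)\ \prod_{j\text{ rated}}\frac12\Big(1+\frac{s_j}2F_{C_j}(a)\Big),\qquad F_C(a)=\mathbb E[\sin\langle a,n\rangle\mid\bar n\in C]. \tag{11}$$

*Step 3 (no cone is very informative).* Let $\Pi$ project onto the span of the normals defining a cone $C$ of positive probability. Membership in $C$ depends only on the direction of $\Pi\bar n$. Conditioning on it changes neither the law of $\|\Pi\bar n\|$ nor the law of $(I-\Pi)\bar n$.

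The gradient $\nabla F_C(a)$ consists of $r$ coordinates of $\mathbb E[\bar n\cos\langle a,n\rangle\mid\bar n\in C]$. The component of this vector in the range of $\Pi$ has norm at most $\mathbb E\|\Pi\bar n\|\le\sqrt{\operatorname{rank}\Pi}$. Its inner product with any unit vector orthogonal to that range is at most $\mathbb E|\mathcal N(0,1)|\le1$. Consequently
$$\|\nabla F_{C_j}(a)\|^2\le\min\{k_j,r+1\}+1\le3\min\{k_j,r\}. \tag{12}$$
This holds however small the probability of the cone is, so screening seeds cannot improve it.

*Step 4 (adding over seeds).* Let $S_j$ be the gradient in $a$ of the logarithm of seed $j$'s factor in (11). It vanishes for unrated seeds. For rated seeds, $|F_C|\le1$ gives $\|S_j\|\le\|\nabla F_{C_j}\|$.

Each step of the game changes the factor of a single seed, whose index is determined by the past. The resulting increment is the conditional score of that step's answer, so it has conditional mean zero. Distinct $S_j$ are sums of increments from disjoint steps, and are therefore orthogonal in $L^2$. By (12),
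$$\operatorname{tr}I(a)=\sum_j\mathbb E\|S_j\|^2\le\min\big\{9Q\min\{k,r\},\ 3N\big\}.$$
Lemma F.1 now gives
$$Q=\Omega\Big(\frac r{\min\{k,r\}}\,\frac{\Lambda^2}{\varepsilon^2}\Big),\qquad N=\Omega\Big(\frac{r\Lambda^2}{\varepsilon^2}\Big).$$
Since $r=\Theta(d_\varepsilon)$, this completes the proof of Theorem 5.1. ∎

### F.6 Proof of Corollary 5.1

Take the hard family of F.4 or F.5 with $\Lambda=1$, $M=10^{-4}$ and accuracy $\varepsilon'=4\varepsilon$. Denote its return by $R$ and its value by $V$. In both families, $\|\nabla V(0)\|\le200\varepsilon'$.

Append to each output the bit $B=\mathbf 1\{U'\le h(\theta)\}$, where $h(\theta)=e^{-\|\theta\|^2/2}$ and $U'$ is a new uniform component of the seed. Set $R_0=(R+B)/2$, $R_1=B$, $b_1=1/2$ and $\theta^{(0)}=0$.

The new sampler satisfies Assumption 2.2 with $\Lambda=3$ and $\eta_0=1/d$, and its values have absolute Lipschitz and smoothness constants. Assumption 4.1 holds with $\bar w=-\theta/2$ and $\zeta=1/3$. A learner for the new instance can be simulated on the old one using exact-return queries.

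An $\varepsilon$-KKT point has $h(\theta)>1/2$ and admits $\lambda\ge0$ with
$$\big\|\tfrac12\nabla V(\theta)-(\tfrac12+\lambda)h(\theta)\theta\big\|+\lambda\big(h(\theta)-\tfrac12\big)\le\varepsilon.$$
It follows that $\|\theta\|/4\le\varepsilon+100\varepsilon'+10^{-4}\|\theta\|/2$, so $\|\theta\|\le402\varepsilon'$. For small $\varepsilon$, this gives $h(\theta)=1-O(\varepsilon^2)$ and $\lambda=O(\varepsilon)$. Hence
$$\|\theta-\nabla V(0)\|\le2\varepsilon+10^{-4}\|\theta\|+O(\varepsilon^2)\le\varepsilon'.$$
The KKT point is itself an $\varepsilon'$-accurate gradient estimate, so the lower bounds of Theorem 5.1 apply. ∎
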